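# Sharp Bounds for Approximating Least Squares Projections with Shifted Convex Cones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dykstra (1984) showed that his algorithm finds the least squares projection onto any nonempty intersection of $r$ shifted, closed, convex cones. We determine how well such a projection can reproduce the projection onto an arbitrary closed, convex subset of the unit ball of $\mathbb R^d$, uniformly over data of norm at most 2. The cones lie in $\mathbb R^d$ and may depend on the set, but not on the data. The worst-case error is $O(r^{-2/3})$ in every dimension, and this order is exact when $d\ge Ar^{5/3}$, where $A$ is an absolute constant. If the cones must be circumscribed about the set, the exact order for $d\ge Ar^2$ is only $r^{-1/2}$. In each fixed dimension $d\ge3$, the exact order with unrestricted cones is $1/r$.

Key words and phrases: Least squares projections, shifted cones, Dykstra's algorithm, lower bounds, planks, visual hulls.

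AMS Classification numbers: Primary 52A27; Secondary 90C25.

## 1. Introduction.

In restricted least squares, one constraint region often serves for many data vectors, as in simulation or resampling. It is then natural to describe the region once, by a short list of constraints of a standard type, and to project by cycling through the list.

Von Neumann (1950) treated two subspaces in this way, and Dykstra (1983) treated finitely many closed, convex cones. Dykstra (1984) gave each cone its own shift and proved convergence whenever the intersection is nonempty. This covers every polyhedron, and hence covers every compact, convex region approximately. Boyle and Dykstra (1986) later removed the restriction to cones, and much is known about the number of iterations required (see Wang and Pong (2023)). These results do not say how far the 1984 theorem itself reaches with a given number $r$ of cones.

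The closest work known to us concerns the approximation of sets. Dudley (1974) and Bronshtein and Ivanov (1975) obtained the Hausdorff error $O(r^{-2/(d-1)})$ for polytopes with $r$ facets or vertices in fixed dimension. Half-spaces are of no use when $r\le d$, since their intersection is then unbounded or empty. Intersections of circumscribed cones are the visual hulls of Laurentini (1994). Har-Peled and Jones (2022) study the related dual problem of meeting convex sets with flats instead of points. A projection is only Hölder continuous of order $1/2$ in the Hausdorff distance (see Attouch and Wets (1993)), so Hausdorff estimates do not determine the error in the fitted vector. We know of no earlier bounds on this error for general shifted cones.

We show that its worst-case order in high dimension is exactly $r^{-2/3}$ (Theorem 4.1). The lower bound allows arbitrary cones, which need not contain the region. It applies to the limit of the algorithm, so further iteration cannot remove it. The obvious choice, in which each cone is circumscribed about the region, gives only $r^{-1/2}$ (Theorem 4.2). In fixed dimension $d\geq 3$ the order is $1/r$ (Theorem 4.3).

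As in Dykstra (1984), the cones lie in the space of the data. This matters: with an auxiliary coordinate, a compact, convex region is the intersection of a hyperplane with the cone over the region. Also, we count cones and make no claim about the cost of projecting onto each one.

## 2. Notation and Setting.

Let $d\ge2$ and $r\ge1$. We use the usual inner product $(x,y)$ on $\mathbb R^d$, with closed unit ball $B$. A weighted inner product reduces to this one by rescaling coordinates. The letters $c$ and $A$ denote positive absolute constants.

The projection of $g$ onto a closed, convex set $C$ is $P(g|C)$, and the projection onto a subspace $W$ is $P_W$. The support function of $C$ is $h_C(v)=\sup_{x\in C}(v,x)$. Its subdifferential $\partial h_C(v)$ is the set of points of $C$ at which $v$ is normal. Thus $p=P(g|C)$ iff $p\in\partial h_C(g-p)$. If $C\subset Q$, $p=P(g|C)$ and $q=P(g|Q)$, these characterizations give

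$$\|q-p\|^2\le(g-p,q-p)\le\|g-p\|\operatorname{dist}(q,C).\tag{2.1}$$

A shifted cone with vertex $a$ is a set $a+K$, where $K$ is a closed, convex cone. Write $K^*=\{v:(v,x)\le0\ \forall x\in K\}$. Then $v$ is normal to $a+K$ at its point $q$ iff

$$v\in K^*\quad\text{and}\quad(v,q-a)=0.\tag{2.2}$$

The smallest shifted cone with vertex $a$ which contains $C$ is denoted by $S(a,C)$, and is said to be *circumscribed* about $C$. Its dual cone is $\{v:h_C(v)\le(a,v)\}$.

Let $\mathcal Q_r$ be the class of nonempty intersections of $r$ shifted cones. For $Q\in\mathcal Q_r$, the algorithm of Dykstra (1984) converges to $P(g|Q)$. We study

$$E_d(r)=\sup_C\ \inf_{Q\in\mathcal Q_r}\ \sup_{\|g\|\le2}\|P(g|Q)-P(g|C)\|,\tag{2.3}$$

where $C$ runs over the nonempty, closed, convex subsets of $B$. We write $E_d^\circ(r)$ when the cones must be circumscribed about $C$. Taking $Q=\{0\}$ shows that $E_d(r)\le1$.

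By Bang (1951), planks which cover a convex body have total width at least the minimal width of the body. Hence, if $H$ is a union of at most $r$ hyperplanes in a Euclidean space, there is a $y$ with

$$\|y\|\le1/6\quad\text{and}\quad\operatorname{dist}(y,H)>1/(7r).\tag{2.4}$$

## 3. The Constructions.

We first describe the cones used for the upper bounds. For $C\subset B$ and $0\le\eta\le1/8$, set

$$f(x)=\operatorname{dist}(x,C)+\eta(\|x\|^2-4),\qquad C_\eta=\{x:f(x)\le0\}.\tag{3.1}$$

Then $C\subset C_\eta\subset C+4\eta B\subset\frac32B$. Taking a level set of a strongly convex function is a standard way to add curvature (see Vial (1982)). Let

$$e_i=(\cos(\pi i/r),\sin(\pi i/r),0,\dots,0),\qquad Q_\eta=\bigcap_{i=1}^rS(10re_i,C_\eta).\tag{3.2}$$

For the lower bounds, consider finitely many pairs $(u_j,W_j)$, where $u_j$ is a unit vector and $W_j$ is a subspace of $u_j^\perp$. We call them an *$(r,\theta,\rho)$-system* if

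i) $(u_j,u_k)\le1/2$ for $j\ne k$;

ii) for every $r\times d$ matrix $U$ with orthonormal rows, and every $y\in\mathbb R^r$ with $\|y\|\le1/6$, there is a $j$ such that

$$\|Uu_j-y\|\le\rho,\qquad \tfrac12\theta\|\xi\|\le\|P_{W_j}U^T\xi\|\le2\theta\|\xi\|\quad\forall\xi\in\mathbb R^r.\tag{3.3}$$

Given a system, let $Z_j=(\mathbb Ru_j+W_j)^\perp$ and

$$C=B+\operatorname{conv}\bigcup_j\Big(u_j+\tfrac18(B\cap Z_j)\Big).\tag{3.4}$$

This set lies in $3B$, and we shall use $C/3$ in (2.3). If $\|v-u_j\|\le1/8$ and $k\ne j$, then $(u_k,v)+\|v\|/8<7/8\le(u_j,v)$. Hence

$$h_C(v)=\|v\|+(u_j,v)+\tfrac18\|P_{Z_j}v\|\qquad\text{for }\|v-u_j\|\le1/8.\tag{3.5}$$

The idea is as follows. By (2.2), the suitably scaled normals supplied by $r$ cones lie on $r$ hyperplanes, and these leave a hole of radius about $1/r$. Some piece of $C$ is flat along $Z_j$ and has normals which cross the hole at a small angle $\theta$. An approximating set can omit these normals, at a cost of about $1/(r\theta)$, or bend the flat piece, at a cost of about $\theta^2$. The two costs agree when $\theta=r^{-1/3}$.

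## 4. Proof of the Bounds.

We need four lemmas.

**Lemma 4.1.** *There is an absolute constant $A_0$ such that an $(r,\theta,\rho)$-system exists whenever $0<\rho\le\theta\le1/30$ and $d\ge A_0r\max\{\theta^{-2},\log(1/\rho)\}$.*

Proof. We use two standard estimates. A uniform unit vector $u\in\mathbb R^d$ has inner product above $1/2$ with a fixed unit vector with probability at most $e^{-d/8}$ (Ball (1997), Lemma 2.2). For fixed $z$ and a uniform $m$-dimensional subspace $W$ of $\mathbb R^n$, the length $\|P_Wz\|$ is within a factor $1\pm1/50$ of $\sqrt{m/n}\,\|z\|$, except with probability at most $2e^{-cm}$ (Vershynin (2018), Lemma 5.3.2).

Take $N=\lceil e^{d/20}\rceil$ independent pairs, with $u_j$ uniform and $W_j$ uniform in $u_j^\perp$ of dimension $m=\lceil\theta^2(d-1)\rceil\ge A_0r/2$. Choose $\rho/4$-nets in the set of admissible $U$, in operator norm, and in the set of admissible $y$. By a volume count, at most $(12/\rho)^{r(d+1)}\le e^{d^2}$ pairs $(U,y)$ are needed. For ii), it suffices that each such pair have a $j$ with

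$$\|Uu_j-y\|\le\rho/2,\qquad\tfrac34\theta\|\xi\|\le\|P_{W_j}U^T\xi\|\le\tfrac32\theta\|\xi\|\quad\forall\xi.$$

The density of $Uu_j$ on the unit ball of $\mathbb R^r$ is proportional to $(1-\|x\|^2)^{(d-r-2)/2}$. Its value at $0$ is at least the reciprocal of the volume of that ball. Since $\|y\|+\rho/2<1/5$, the first condition has probability at least $(\rho/2)^r(24/25)^{d/2}$.

Given such a $u_j$, the vectors $z=P_{u_j^\perp}U^T\xi$ fill an $r$-dimensional subspace, and $\frac{24}{25}\|\xi\|^2\le\|z\|^2\le\|\xi\|^2$. Apply the second estimate on a $1/4$-net of the unit sphere of this subspace, of size at most $9^r$. The norm of a quadratic form is at most twice its largest absolute value on such a net. Using the form $\frac{d-1}{m}\|P_{W_j}z\|^2-\|z\|^2$, we find that the second condition has conditional probability at least $1/2$ when $A_0$ is large.

For large $A_0$, each $j$ therefore succeeds with probability at least $e^{-d/40}$. The probability that i) or ii) fails is at most
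$$N^2e^{-d/8}+\exp(d^2-e^{d/40})<1.\qquad\blacksquare$$

**Lemma 4.2.** *Let $C=D+B$, where $D\subset2B$ is compact and convex. Let $Q=\bigcap_{i=1}^r(a_i+K_i)\neq\emptyset$ satisfy*

$$\|P(g|Q)-P(g|C)\|\le\eta\quad\text{for all }\|g\|\le6,\tag{4.1}$$

*where $\eta\le1/100$. Write $h=h_C$ and $\tilde h=h_Q$.*

*i) We have $|\tilde h(v)-h(v)|\le\eta\|v\|$ for all $v$, and $\tilde h$ is 4-Lipschitz.*

*ii) If $\|v\|\le2$ and $q\in\partial\tilde h(v)$, there are $w$ and $p\in\partial h(w)$ with $\|w-v\|=\|p-q\|\le\eta$.*

*iii) Suppose $\|u\|=1$, $(v_0,u)=1$ and $\|v_0\|\le1.01$. Then $v_0$ is a finite convex combination $\sum t_\ell v_\ell$ such that*

$$(v_\ell,u)=1,\qquad\|v_\ell-v_0\|\le14\eta,\qquad\tilde h(v_0)=\sum t_\ell\tilde h(v_\ell),$$

*and each $v_\ell$ satisfies $\tilde h(v_\ell)=(a_i,v_\ell)$ for some $i$.*

*iv) If the cones are circumscribed about $C$, we may also require $\tilde h(v_\ell)=h(v_\ell)$ in iii).*

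Proof. Taking $g\in C$ in (4.1) gives $C\subset Q+\eta B$. Taking $g\in Q\cap6B$ gives $Q\cap6B\subset C+\eta B\subset4B$. By convexity $Q\subset C+\eta B$, and i) follows. For ii), take $g=q+v$, $p=P(g|C)$ and $w=g-p$.

Next, any two unit normals to $Q$ at the same point $q$ are within $6\eta$ of each other. Indeed, if $v$ is one of them, then in ii) we have $w/\|w\|=p-P(p|D)$ and $\|v-w/\|w\|\|\le2\eta$. The map $p\mapsto p-P(p|D)$ is nonexpansive, so $v$ is within $3\eta$ of $q-P(q|D)$.

Now take $q\in\partial\tilde h(v_0)$. By i), $Q$ has an interior point. Its normal cone at $q$ is therefore the sum of the normal cones of the sets $a_i+K_i$ (Rockafellar (1970), Corollary 23.8.1). Decompose $v_0$ accordingly, and discard zero terms. The unit vectors $n_\ell$ along the remaining terms are within $6\eta$ of $n_0=v_0/\|v_0\|$. Thus $(n_0,u)\ge0.99$ and $(n_\ell,u)\ge0.93$.

Put $v_\ell=n_\ell/(n_\ell,u)$. Then $v_0$ is a convex combination of the $v_\ell$, and
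$$\|v_\ell-v_0\|\le\frac{6\eta}{0.93}+\frac{6\eta}{0.93\cdot0.99}\le14\eta.$$
By (2.2), $\tilde h(v_\ell)=(q,v_\ell)=(a_i,v_\ell)$ for the corresponding $i$. This proves iii).

For iv), suppose a term $v$ of the decomposition has $h(v)<(a_i,v)$. Then $v$ is interior to $K_i^*$, and (2.2) forces $q=a_i$. All of $K_i^*$ is then normal to $Q$ at $q$, so its unit vectors are within $6\eta$ of each other. A line through $v$ orthogonal to $v$ must leave $K_i^*$ on both sides. We may therefore replace $v$ by a sum of two nonzero boundary vectors of $K_i^*$, at which $h=(a_i,\cdot)$. ∎

The following notation is used in both high-dimensional lower bounds. Let $C$ be given by (3.4), with $\rho\le\theta\le1/30$, and suppose that $Q$ satisfies (4.1) with $0<\eta\le\theta/56$. Choose an $r\times d$ matrix $U$ with orthonormal rows whose span contains $a_1,\dots,a_r$. The set

$$H=\bigcup_{i=1}^r\{y\in\mathbb R^r:(Ua_i,y)=2\}$$

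is a union of at most $r$ hyperplanes. Given a *target* $y$ with $\|y\|\le1/6$, choose $j$ as in (3.3), drop the subscript $j$, and put $x=Uu$. Then $\|x-y\|\le\rho$ and $\|x\|\le1/5$. By (3.3), the restriction of $U$ to $W$ has norm at most $2\theta$, and it has a right inverse $T:\mathbb R^r\to W$ with $\|T\|\le2/\theta$. Define

$$\Omega=\{u+\alpha+\beta:\ \alpha\in Z,\ \beta\in W,\ \|\alpha\|\le\theta/4,\ \|\beta\|\le\theta/4\},$$

$$\varphi(v)=\tilde h(v)-\|v\|-(u,v),\qquad F(v)=Uv-\tfrac12\tilde h(v)\,x.$$

By convexity of the norm, every decomposition in Lemma 4.2 iii) satisfies

$$\sum t_\ell\varphi(v_\ell)\le\varphi(v_0).\tag{4.2}$$

**Lemma 4.3.** *Let $v=u+\alpha+\beta$ and $v'=u+\alpha'+\beta'$ belong to $\Omega$.*

*i) We have $|\varphi(v)-\|\alpha\|/8|\le2\eta$. If $\tilde h(v)=h(v)$, then $\varphi(v)=\|\alpha\|/8$.*

*ii) If $\alpha=\alpha'$, then $|\varphi(v)-\varphi(v')|\le3\eta\|\beta-\beta'\|$ and $|\tilde h(v)-\tilde h(v')|\le\frac12\theta\|\beta-\beta'\|$.*

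*iii) We have $\|F(v)-F(v')\|\le3\|\alpha-\alpha'\|+3\theta\|\beta-\beta'\|$.*

*iv) If $\tilde h(v)=(a_i,v)$ for some $i$, then $\operatorname{dist}(x,H)\le2\|F(v)\|$.*

Proof. Part i) follows from (3.5) and Lemma 4.2 i).

For ii), let $q\in\partial\tilde h(v)$, and take $w,p$ as in Lemma 4.2 ii). Since $\|w-u\|<1/8$, (3.5) gives $P_Wp=P_Ww/\|w\|$. Hence
$$\big\|P_Wq-\beta/\|v\|\big\|\le3\eta,\qquad\|P_Wq\|\le\theta/4+3\eta\le\theta/2.$$
These bounds hold throughout $\Omega$, and $\beta/\|v\|$ is the $W$-component of the gradient of the norm. Integration along the segment from $v$ to $v'$ gives ii).

Part iii) follows from ii), the Lipschitz constant 4 of $\tilde h$, and the bound for $U$ on $W$. For iv), note that $\tilde h(v)\ge1$ and that $x+2F(v)/\tilde h(v)=2Uv/\tilde h(v)\in H$. ∎

**Lemma 4.4.** *In the setting of (3.1) and (3.2), let $z\in Q_\eta\cap2B$. If $\eta>0$, then $f(z)\le9/(4\eta r^2)$. If $\eta=0$, then $f(z)\le6/r$.*

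Proof. Take $\xi\in\partial f(z)$, so that $\|\xi\|\le1+4\eta\le3/2$. Some $i$ has $|(\xi,e_i)|\le\pi\|\xi\|/(2r)$. The unit vector $e$ along $10re_i-z$ is within $0.4/r$ of $e_i$, so $|(\xi,e)|\le2\|\xi\|/r$.

Since $z\in S(10re_i,C_\eta)$, some point $z+te$ belongs to $C_\eta$. As $f-\eta\|\cdot\|^2$ is convex,
$$0\ge f(z+te)\ge f(z)-2\|\xi\||t|/r+\eta t^2.$$
For $\eta>0$, minimize the right side over $t$. For $\eta=0$, use $\|\xi\|\le1$ and $|t|\le3$. ∎

We can now prove the main result.

**Theorem 4.1.** *For all $d\ge2$ and $r\ge1$, we have $E_d(r)\le23\,r^{-2/3}$. If $d\ge Ar^{5/3}$, then $E_d(r)\ge c\,r^{-2/3}$.*

Proof. *Upper bound.* Put $\eta=r^{-2/3}$. Since $E_d(r)\le1$, we may assume $\eta\le1/8$. A boundary point $p$ of $C_\eta$ has $f(p)=0$, so it lies outside $C$. Hence $\nabla f(p)=n+2\eta p$, where $n$ is the unit vector along $p-P(p|C)$, and $\|\nabla f(p)\|\ge5/8$.

For $z\notin C_\eta$, the gradient inequality at $P(z|C_\eta)$ gives $f(z)\ge\frac58\operatorname{dist}(z,C_\eta)$. By Lemma 4.4,
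$$Q_\eta\cap2B\subset C_\eta+4\eta^2B.$$
The right side is interior to $2B$, so by convexity it contains all of $Q_\eta$.

Let $\|g\|\le2$ and $p=P(g|C_\eta)$. Then $\|g-p\|\le3$, and (2.1) gives $\|P(g|Q_\eta)-p\|\le4\eta$. If $g=p$, then $\|P(g|C)-p\|\le4\eta$. Otherwise $g=p+t(n+2\eta p)$ with $0<t\le24/5$. Since $P(p+tn|C)=P(p|C)$ and projections are nonexpansive,
$$\|P(g|C)-p\|\le2\eta t\|p\|+4\eta\le19\eta.$$
The total error is at most $23\eta$.

*Lower bound.* Put
$$\theta=r^{-1/3}/30,\qquad\rho=1/(56r),\qquad\eta=10^{-4}\theta^2.$$
Lemma 4.1 applies when $d\ge Ar^{5/3}$. Define $C$ by (3.4), and suppose that some $Q\in\mathcal Q_r$ satisfies (4.1). Choose the target by (2.4), so that

$$\operatorname{dist}(x,H)\ge1/(8r).\tag{4.3}$$

We first solve $F=0$ by adjusting the $W$-component. For $\alpha\in Z$ with $\|\alpha\|\le100\eta$, and $\beta\in W$ with $\|\beta\|\le\theta/8$, let
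$$\Gamma_\alpha(\beta)=T\big(U\beta-F(u+\alpha+\beta)\big)=T\big(\tfrac12\tilde h(u+\alpha+\beta)x-x-U\alpha\big).$$
By Lemma 4.3 ii) and iii), this map is $\frac12$-Lipschitz in $\beta$ and $(6/\theta)$-Lipschitz in $\alpha$. Since $\|F(u)\|\le\eta/2$, we also have $\|\Gamma_\alpha(0)\|\le601\eta/\theta\le\theta/16$. Thus $\Gamma_\alpha$ is a contraction of the ball $\|\beta\|\le\theta/8$ into itself. Its fixed point $\beta(\alpha)$ satisfies

$$F(u+\alpha+\beta(\alpha))=0,\qquad\|\beta(\alpha)-\beta(\alpha')\|\le\frac{12}\theta\|\alpha-\alpha'\|.\tag{4.4}$$

Let $\alpha_0$ minimize the continuous function
$$\psi(\alpha)=\varphi(u+\alpha+\beta(\alpha))-\frac{\|\alpha\|^2}{1600\eta}$$
over $\alpha\in Z$ with $\|\alpha\|\le100\eta$. Lemma 4.3 i) gives $\psi(0)\le2\eta$ and $\psi(\alpha)\ge\|\alpha\|/16-2\eta$. Hence $\|\alpha_0\|\le64\eta$.

Apply Lemma 4.2 iii) to $v_0=u+\alpha_0+\beta(\alpha_0)$, and write $v_\ell=u+\alpha_\ell+\beta_\ell$. Then $\|\alpha_\ell\|\le78\eta$ and $\|\beta_\ell-\beta(\alpha_0)\|\le14\eta$. In particular, $v_\ell\in\Omega$ and $\psi(\alpha_\ell)$ is defined. With $s_\ell=\|\alpha_\ell-\alpha_0\|$, we have
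$$\|\beta_\ell-\beta(\alpha_\ell)\|\le14\eta+12s_\ell/\theta,\qquad\sum t_\ell\|\alpha_\ell\|^2=\|\alpha_0\|^2+\sum t_\ell s_\ell^2.$$
Lemma 4.3 ii) and (4.2) now yield
$$\psi(\alpha_0)\le\sum t_\ell\psi(\alpha_\ell)\le\psi(\alpha_0)+\sum t_\ell\Big[3\eta\Big(14\eta+\frac{12s_\ell}\theta\Big)-\frac{s_\ell^2}{1600\eta}\Big].$$
Some bracket must be nonnegative. For that $\ell$,
$$s_\ell^2\le67200\,\eta^3+57600\,\eta^2s_\ell/\theta,$$
and so
$$s_\ell\le260\,\eta^{3/2}+57600\,\eta^2/\theta\le9\theta\eta.$$
Since $F(v_0)=0$, Lemma 4.3 iii) and iv) give
$$\operatorname{dist}(x,H)\le2\|F(v_\ell)\|\le2(27+42)\theta\eta<\theta^3.$$
This contradicts (4.3). Rescaling by $1/3$, we obtain $E_d(r)\ge\eta/3$. ∎

The cones in the upper bound were circumscribed about $C_\eta$ rather than $C$. The next result shows that some such change is necessary.

**Theorem 4.2.** *For all $d\ge2$ and $r\ge1$, we have $E_d^\circ(r)\le8\,r^{-1/2}$. If $d\ge Ar^2$, then $E_d^\circ(r)\ge c\,r^{-1/2}$.*

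Proof. Take $\eta=0$ in (3.2). For $r\ge7$, Lemma 4.4 and convexity give $Q_0\subset C+(6/r)B$, and (2.1) bounds the error by $\sqrt{18/r}$. For $r\le6$, (2.1) bounds it by 3.

For the lower bound, put
$$\rho=1/(30000r),\qquad\theta=\sqrt{32\rho},\qquad\eta=\theta/4000.$$
Lemma 4.1 applies when $d\ge Ar^2$. Define $C$ by (3.4), and suppose that an intersection $Q$ of $r$ circumscribed cones satisfies (4.1).

For any target, decompose $v_0=u$ by Lemma 4.2 iii) and iv), with $v_\ell=u+\alpha_\ell+\beta_\ell\in\Omega$. By (3.5), $0\le\tilde h(v_\ell)-2\le\|\alpha_\ell\|/8+98\eta^2$. Also $\|U\beta_\ell\|\le28\theta\eta$. Lemma 4.3 iv) therefore gives

$$\operatorname{dist}(x,H)\le4\|\alpha_\ell\|+60\theta\eta\le4\|\alpha_\ell\|+\rho/2\quad\text{for every }\ell.\tag{4.5}$$

Applied with target $0$, this shows that $H$ meets the ball of radius $1/6$, because $\|\alpha_\ell\|\le14\eta$. By (2.4) and continuity, some target is at distance exactly $2\rho$ from $H$. We use this target from now on, so that $\rho\le\operatorname{dist}(x,H)\le3\rho$. Then (4.5) gives $\|\alpha_\ell\|\ge\rho/8$ for every $\ell$. By (4.2) and Lemma 4.3 i),

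$$\varphi(u)\ge\rho/64.\tag{4.6}$$

Let $n$ be the unit vector from $x$ toward a nearest point of $H$. For $0\le t\le4\rho$, put $b_t=tTn\in W$, so that $\|b_t\|\le8\rho/\theta=\theta/4$. The path
$$\frac{2U(u+b_t)}{h(u+b_t)}=\frac{2(x+tn)}{1+\sqrt{1+\|b_t\|^2}}$$
starts at $x$ and stays within $\|b_t\|^2/4\le\rho/2$ of $x+tn$. It must therefore cross the nearest hyperplane of $H$.

At the crossing, $h(u+b_t)=(a_i,u+b_t)$ for some $i$. Since $C\subset Q\subset S(a_i,C)$, it follows that $\tilde h(u+b_t)=h(u+b_t)$, and hence that $\varphi(u+b_t)=0$. Lemma 4.3 ii) now gives $\varphi(u)\le24\eta\rho/\theta<\rho/64$. This contradicts (4.6), so $E_d^\circ(r)\ge\eta/3$. ∎

Finally, the dimension in Theorem 4.1 does have to grow with $r$.

**Theorem 4.3.** *For all $d\ge3$ and $r\ge1$, we have $c/(r\sqrt d)\le E_d(r)\le Ad^{5/2}/r$.*

Proof. Let $C=B$, and suppose that (4.1) holds with $\eta\le1/100$. Apply Lemma 4.2 iii) with $v_0=u$. The points $v_\ell/\tilde h(v_\ell)$ show that every unit vector $u$ is within $O(\eta)$ of one of the hyperplanes $\{z:(a_i,z)=1\}$. For $d\ge3$, a coordinate of a uniform unit vector has density at most $\sqrt d$. Hence $r\eta\sqrt d\ge c$, which gives the lower bound.

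For the upper bound, let $L=\lfloor2r/(d(d-1))\rfloor$ and $\rho=5\sqrt d/L$. Since $E_d(r)\le1$, we may assume $L\ge10\sqrt d$. In each coordinate plane, take the $L$ unit vectors at angles $\pi k/L$, $1\le k\le L$. Let $\mathcal E$ be the set of all these vectors, so that $|\mathcal E|\le r$.

Suppose that no hyperplane $e^\perp$, $e\in\mathcal E$, strictly separates the unit vectors $v$ and $w$. Their projections on each coordinate plane, when both are nonzero, make an angle of at most $\pi/L$. Summing over the planes gives $(v,w)\ge0$ and
$$1-(v,w)^2=\sum_{j<k}(v_jw_k-v_kw_j)^2\le(d-1)\pi^2/L^2.$$
Hence $\|v-w\|<\rho$. In particular, every unit vector is within $\rho$ of a unit vector in some $e^\perp$.

Given $C\subset B$, let $G=\bigcap_{e\in\mathcal E}(C+\mathbb Re)$. Then $h_G\ge h_C$, with equality on each $e^\perp$. Write a point of $G\setminus C$ as $p+tn$, where $p$ is its projection on $C$, $t>0$ and $\|n\|=1$. Choose a unit vector $n'$ in some $e^\perp$ within $\rho$ of $n$. Then
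$$(n',p+tn)\le h_C(n')\le(n',p)+2\rho,$$
so $t\le3\rho$. Thus $G\subset C+3\rho B$.

For $\|g\|\le2$, the residuals $v=g-P(g|C)$ and $w=g-P(g|G)$ minimize $h_C+\frac12\|\cdot-g\|^2$ and $h_G+\frac12\|\cdot-g\|^2$, respectively. If $v\neq w$, the first function strictly increases along the segment from $v$ to $w$, and the second strictly decreases. So $h_G-h_C$ strictly decreases to a nonnegative value, and cannot vanish inside the segment. Hence no $e^\perp$ strictly separates $v$ and $w$. Since $\|v\|\le3$ and $0\le\|v\|-\|w\|\le3\rho$, we obtain $\|v-w\|\le6\rho$.

It remains to replace the cylinders by cones. The sets $G_t=\bigcap_{e\in\mathcal E}S(te,G)$ belong to $\mathcal Q_r$ and contain $G$. Any limit of points of $G_t$, as $t\to\infty$, lies in $G+\mathbb Re\subset C+\mathbb Re$ for every $e$, and hence in $G$. By convexity and compactness, $G_t\to G$ in Hausdorff distance. Now (2.1) gives $E_d(r)\le6\rho$. ∎

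By (2.1), the projection onto a compact, convex set is a uniform limit, on bounded data, of projections onto inscribed polytopes. All three lower bounds therefore hold even for regions given by finitely many linear inequalities. We have not determined the exact order of $E_d(r)$ when $d$ tends to infinity more slowly than $r^{5/3}$.
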